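\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\tilde}{\widetilde}
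\renewcommand{\hat}{\widehat}

\title{A Counting Proof of False Discovery Rate Control\\ for Knockoff Mediator Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff selection of mediators produces null statistics whose signs can be dependent. Wang et al.\ (2025) argue, through a backward supermartingale, that the false discovery rate (FDR) is still controlled asymptotically when this dependence is weak. We give a short counting proof of their theorem. Making one negative statistic positive cancels the ``$1+$'' in the knockoff rule, and every statistic selected after such a flip is selected at the same threshold. This observation and a ratio of two binomial coefficients bound the FDR and the modified FDR together. We state the hypotheses that the original argument uses, and repair its passage to the limit.

\medskip
\noindent\textbf{Keywords}: double counting; exchangeability; FDR; knockoff; mediator selection
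\end{abstract}

\section{Introduction}

Imaging and omics studies often record hundreds of variables that might carry the effect of an exposure to an outcome. A candidate is a mediator only if it is linked both to the exposure (path-a) and to the outcome (path-b). \citet{wang2025} compute knockoff statistics for each path, merge them as in \citet{dai2023}, and apply a filter of \citet{barber2015}. Their path-a knockoffs are built one candidate at a time, so the null signs need not be independent. Their main theorem asserts that, under weak dependence, the Knockoff+ filter controls the false discovery rate (FDR) and the Knockoff filter controls a modified FDR (mFDR) as the number of candidates grows.

There are three standard ways to analyze these filters; see \citet{deng2026} for a comparison. Each begins by bounding the false discovery proportion by $qV^+/(1+V^-)$, where $q$ is the target level and $V^\pm$ count the positive and negative nulls beyond the random threshold. The work then lies in the mean of this ratio. \citet{barber2015} construct a backward filtration, verify a supermartingale inequality and apply optional stopping. This is the route of \citet{wang2025}. \citet{he2015} use a comparison with a truncated geometric variable, for independent signs. \citet{barber2020} introduce a leave-one-out threshold for each variable and prove a separate lemma on when two such thresholds agree. Their argument needs a bound on the odds of each null sign given all the others. The hypotheses considered here give no such bound: they allow a fixed number of positive nulls, in which case the other signs determine the remaining one.

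Our proof does not estimate $V^+/(1+V^-)$ at the random threshold. We charge each false discovery to the configuration obtained by making its statistic negative. A direct calculation shows that no configuration receives a total charge above $q$. It then remains only to count configurations.

The closest earlier argument is that of \citet{barber2020}, from which we take the idea of changing one sign. Our Lemma~\ref{lem:flip} can be read as a shortcut through it that writes the common threshold down. \citet{soloff2026} proves an inequality of the same shape for the boundary FDR of a different filter. Treating the added $1$ as the tested point itself is also familiar from conformal testing \citep{marandon2024,lee2024}. Bounds for exchangeable labels appear in \citet{weinstein2017}, and \citet[Theorem~4]{li2021} already bound the FDR of Selective SeqStep+ for exchangeable, weakly correlated null $p$-values in a fixed order. We use none of these results, and what we offer as new is the shorter argument. The paper makes three contributions:

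\noindent
1. We prove the theorem of \citet{wang2025} for both filters at once, from one deterministic inequality and one bijection.\\
2. We obtain a finite-sample bound with an integrand at most $1$, which closes a gap in the original limiting argument.\\
3. We show by example that two conditions used in the original proof, but absent from the statement of the theorem, cannot be dropped.

\section{Method}

\subsection{Model settings}\label{sec:model}

The data are independent copies of $(X,\M,\V,Y)$, consisting of an exposure, candidate mediators $\M=(M_1,\dots,M_p)$, confounders and an outcome. No regression model is imposed, and both the distribution and the sample size may vary with $p$. With $[p]=\{1,\dots,p\}$, define the null sets
\[
\cH_a=\{j\in[p]: M_j\indep X\mid \V\},\qquad
\cH_b=\{j\in[p]: Y\indep M_j\mid \M_{-j},X,\V\},
\]
and put $\cH=\cH_a\cup\cH_b$. Fix $q\in(0,1)$. The error rates of a selected set $\hat S$ are
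\[
\mathrm{FDR}=\E\left[\frac{|\hat S\cap\cH|}{|\hat S|\vee1}\right],\qquad
\mathrm{mFDR}=\E\left[\frac{|\hat S\cap\cH|}{|\hat S|+1/q}\right].
\]

\subsection{Preliminaries}

For $\T\in\R^{2p}$, let $\T_{\mathrm{swap}(j)}$ be the result of interchanging entries $j$ and $j+p$. For a real vector $w$, let $w^{j}$ be the result of reversing the sign of entry $j$.

\begin{definition}[\citealp{dai2023}]
A map $f:\R^{2p}\times\R^{2p}\to\R^p$ is a \emph{one swap flip sign function} (OSFF) if, for every $j\in[p]$,
\[
f(\T^a_{\mathrm{swap}(j)},\T^b)=f(\T^a,\T^b_{\mathrm{swap}(j)})=f(\T^a,\T^b)^{j}.
\]
\end{definition}

\subsection{Mediator selection algorithm}\label{sec:alg}

We recall the procedure of \citet{wang2025} in the form covered by their theorem. The sample is split into two independent parts, one for each path. The standard requirements on Model-X knockoffs and importance scores are listed in Web Appendix~A.

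\begin{itemize}
\item Step 1: \textbf{Path-a statistics.} For each $j$, generate a knockoff $\tilde M^a_j$ of $M_j$ given $\V$. A fit of $X$ on $(M_j,\tilde M_j^a,\V)$ gives scores $(Z_j^a,\tilde Z_j^a)$. Collect them as $\T^a=(Z_1^a,\dots,Z_p^a,\tilde Z_1^a,\dots,\tilde Z_p^a)$.

\item Step 2: \textbf{Path-b statistics.} Generate a knockoff $\tilde\M^b$ of $\M$ given $(X,\V)$. A fit of $Y$ on $(\M,\tilde\M^b,X,\V)$ gives scores $(Z_j^b,\tilde Z_j^b)$, collected likewise as $\T^b$.

\item Step 3: \textbf{Combination.} Put $\W=f(\T^a,\T^b)$ for an OSFF $f$, for instance the product $W_j=(Z_j^a-\tilde Z_j^a)(Z_j^b-\tilde Z_j^b)$.

\item Step 4: \textbf{Selection.} Let $R(t)=\#\{j:W_j\ge t\}$ and $D(t)=\#\{j:W_j\le -t\}$, where $t$ ranges over the nonzero values of $|W_j|$. Select $\hat S=\{j:W_j\ge\tau\}$, where $\tau$ is the least $t$ with
\[
\frac{D(t)}{R(t)\vee1}\le q\quad\text{(Knockoff)},\qquad\text{or}\qquad
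\frac{1+D(t)}{R(t)\vee1}\le q\quad\text{(Knockoff+)}.
\]
Throughout, $\min\emptyset=\infty$.
\end{itemize}

\citet{wang2025} allow two forms of path-a symmetry for $j\in\cH_a$. Under the \emph{joint} form, $\T^a\eqd\T^a_{\mathrm{swap}(j)}$, the OSFF is arbitrary. When only the \emph{pairwise} form $(Z_j^a,\tilde Z_j^a)\eqd(\tilde Z_j^a,Z_j^a)$ is available, we require that $f_j$ depend on $\T^a$ only through $(Z_j^a,\tilde Z_j^a)$, as the product does. The proof of their Lemma~1 uses this tacitly, and the theorem is false without it (Example~\ref{ex:osff}).

\subsection{Theoretical results}

\citet{wang2025} give no separate definition of their weak dependence assumption. Its content is the hypothesis of Lemma~2 in their Web Appendix~B: the null signs, ordered by $|W_j|$ and with the non-nulls held fixed, are exchangeable and weakly correlated. Weak correlation serves there only to supply a weak law of large numbers. We state these two conditions precisely.

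List the nonzero $W_j$ by decreasing magnitude, ordering ties by index. Let $\cG$ record the length of the list, its ties, which positions are null, and the signs at the other positions. Let $N_+$ and $N_-$ be the total numbers of positive and negative null statistics, put $N=N_++N_-$, and set $\sgn 0=0$.

\begin{assumption}[Weak dependence]\label{as:wd}
The path-a statistics are chosen so that:
\begin{enumerate}
\item[(i)] given $\cG$, the $N$ null signs in the list are exchangeable;
\item[(ii)] $(1+N)^{-1}\sum_{j\in\cH}(\sgn W_j-\E\sgn W_j)\to0$ in probability as $p\to\infty$.
\end{enumerate}
\end{assumption}

By Chebyshev's inequality, (ii) holds if $\Var(\sum_{j\in\cH}\sgn W_j)/(1+N)^2\to0$ in probability. When no null statistic vanishes, it is therefore enough that the average entry of the covariance matrix of the null signs tend to zero. Condition (i) cannot be omitted, even if all but five of the path-a pairs are independent (Example~\ref{ex:exch}).

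\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:model}, run the algorithm of Section~\ref{sec:alg}. Let $\mathrm{Err}$ denote either the mFDR of the Knockoff filter or the FDR of the Knockoff+ filter. Under Assumption~\ref{as:wd}(i), for every $p$,
\begin{equation}\label{eq:finite}
\mathrm{Err}\le\E\left[\min\left\{1,\frac{qN_+}{1+N_-}\right\}\right].
\end{equation}
If Assumption~\ref{as:wd}(ii) also holds, then $\limsup_{p\to\infty}\mathrm{Err}\le q$.
\end{theorem}

The last assertion is Theorem~1 of \citet{wang2025}. Web Appendix~B contains the proof.

\begin{remark}
The proof of \eqref{eq:finite} does not use how $\W$ was built. For any statistics satisfying (i), it thus also gives $\limsup\mathrm{Err}\le q$ when $N_+/N$ tends in probability to a constant at most $1/2$. This is the form of the law of large numbers used by \citet{wang2025}.
\end{remark}

\begin{remark}
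The original proof takes the limit of $\E[N_+/(1+N_-)]$, whose integrand is not bounded uniformly in $p$. Suppose that, with probability $N^{-1/2}$, all $N$ null signs equal one fair sign, and that otherwise they are independent and fair. The signs are exchangeable with correlation $N^{-1/2}$, yet that expectation is at least $N^{1/2}/2$. The minimum with $1$ in \eqref{eq:finite} removes the difficulty.
\end{remark}

One may instead measure dependence directly on the path-a statistics, in the manner of \citet{barber2020}. The same deterministic lemma covers this reading, without Assumption~\ref{as:wd} and for every OSFF.

\begin{proposition}\label{prop:odds}
Let $\Gamma\ge1$, and suppose that $\PP(\T^a\in B)\le\Gamma\,\PP(\T^a_{\mathrm{swap}(j)}\in B)$ for all $j\in\cH_a$ and all Borel sets $B$. Then $\mathrm{Err}\le\Gamma q$.
\end{proposition}

\section{Discussions}

Each ingredient of the proof has one role. The knockoff construction makes the null signs fair. Exchangeability turns a conditional expectation into a count. The law of large numbers compares the two totals $N_+$ and $N_-$. The data-dependent threshold is dealt with entirely in Lemma~\ref{lem:flip}, which involves no probability. With $\Gamma=1$, the one-line computation in Section~B.3 also proves the classical guarantee of \citet{barber2015} for independent fair null signs.

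Assumption~\ref{as:wd}(i) is a substantial restriction, and marginal path-a knockoffs do not enforce it. It concerns the signs after sorting, which is different from exchangeability of the unsorted $W_j$. \citet{zhang2026} shows that the Knockoff+ threshold can fail badly for exchangeable, uncorrelated scores. Small correlations among the candidate mediators should therefore not be taken as sufficient in applications.

\begin{thebibliography}{99}

\bibitem[Barber and Cand\`es(2015)]{barber2015}
Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics} 43, 2055--2085.

\bibitem[Barber et~al.(2020)]{barber2020}
Barber, R.~F., Cand\`es, E.~J. and Samworth, R.~J. (2020). Robust inference with knockoffs. \emph{Annals of Statistics} 48, 1409--1431.

\bibitem[Cand\`es et~al.(2018)]{candes2018}
Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society, Series B} 80, 551--577.

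\bibitem[Dai and Zheng(2023)]{dai2023}
Dai, R. and Zheng, C. (2023). False discovery rate-controlled multiple testing for union null hypotheses: a knockoff-based approach. \emph{Biometrics} 79. arXiv:2106.12719.

\bibitem[Deng and Fu(2026)]{deng2026}
Deng, M. and Fu, Y. (2026). The randomized BH procedure: a generalized framework encompassing conformal and competition tests. arXiv:2607.07245.

\bibitem[He et~al.(2015)]{he2015}
He, K., Fu, Y., Zeng, W.-F., Luo, L., Chi, H., Liu, C., Qing, L.-Y., Sun, R.-X. and He, S.-M. (2015). A theoretical foundation of the target-decoy search strategy for false discovery rate control in proteomics. arXiv:1501.00537.

\bibitem[Lee and Ren(2024)]{lee2024}
Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

\bibitem[Li and Cand\`es(2021)]{li2021}
Li, S. and Cand\`es, E.~J. (2021). Deploying the conditional randomization test in high multiplicity problems. arXiv:2110.02422.

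\bibitem[Marandon et~al.(2024)]{marandon2024}
Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. \emph{Annals of Statistics} 52, 157--183.

\bibitem[Soloff(2026)]{soloff2026}
Soloff, J.~A. (2026). A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666.

\bibitem[Wang et~al.(2025)]{wang2025}
Wang, R., Dai, R., Wang, J., Soh, K.~M., Xu, Z., Azzam, M., Dai, H. and Zheng, C. (2025). Model-free high dimensional mediator selection with false discovery rate control. arXiv:2505.09105.

\bibitem[Weinstein et~al.(2017)]{weinstein2017}
Weinstein, A., Barber, R.~F. and Cand\`es, E.~J. (2017). A power and prediction analysis for knockoffs with lasso statistics. arXiv:1712.06465.

\bibitem[Zhang(2026)]{zhang2026}
Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

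\end{thebibliography}

\section*{Web Appendix A: Requirements on the knockoffs and statistics}

We use only the defining properties of Model-X knockoffs \citep{candes2018}. For every $j\in[p]$:
\begin{itemize}
\item Path-a: the law of $(M_j,\tilde M_j^a,\V)$ is unchanged when $M_j$ and $\tilde M_j^a$ are interchanged, and $\tilde M_j^a\indep X\mid M_j,\V$.
\item Path-b: the law of $(\M,\tilde\M^b,X,\V)$ is unchanged when $M_j$ and $\tilde M_j^b$ are interchanged, and $\tilde\M^b\indep Y\mid\M,X,\V$.
\end{itemize}
Knockoffs are generated independently across subjects. Within each fit, interchanging a column with its knockoff interchanges their two scores and leaves the other scores alone. For a randomized fit this need only hold in distribution. The two paths use independent data and independent randomization, so $\T^a\indep\T^b$.

\section*{Web Appendix B: Proofs}

Put $c=0$ for Knockoff+ and $c=1/q$ for Knockoff. Both rules of Step~4 then read
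\begin{equation}\label{eq:rule}
1+D(t)\le q\{R(t)+c\}.
\end{equation}
This is a rearrangement when $R(t)\ge1$. When $R(t)=0$ we have $D(t)\ge1$, so \eqref{eq:rule} and the original rule both fail. Let $S(w)$ be the set selected from a vector $w$, and define
\[
\ell_j(w)=\frac{\one\{j\in S(w)\}}{|S(w)|+c},\qquad L(w)=\sum_{j\text{ null}}\ell_j(w),
\]
with $0/0=0$. Then $\mathrm{Err}=\E L(\W)$ and $L\le1$, and $\ell_j(w)=0$ unless $w_j>0$.

\subsection*{B.1: Technical Lemmas}

The first lemma is the usual swap argument of \citet{candes2018} and \citet{dai2023}, included for completeness.

\begin{lemma}\label{lem:sym}
For every $j\in\cH$, $W_j\eqd-W_j$.
\end{lemma}

\begin{proof}
If $j\in\cH_b$, the conditional law of $Y$ given $(\M,\tilde\M^b,X,\V)$ depends only on $(\M_{-j},X,\V)$. Interchanging $M_j$ and $\tilde M^b_j$ therefore preserves the joint law with $Y$ included, and so $\T^b\eqd\T^b_{\mathrm{swap}(j)}$. If $j\in\cH_a$, the conditional law of $X$ given $(M_j,\tilde M_j^a,\V)$ depends only on $\V$, and likewise $(Z_j^a,\tilde Z_j^a)\eqd(\tilde Z_j^a,Z_j^a)$. Recall that either $f_j$ uses only this pair from $\T^a$, or joint symmetry holds. Since $\T^a\indep\T^b$, in each case a swap preserves the law of the arguments of $f_j$ and negates its value.
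\end{proof}

\begin{lemma}\label{lem:flip}
For every real vector $w$,
\[
\sum_{j:\,w_j<0}\ell_j(w^j)\le q.
\]
\end{lemma}

\begin{proof}
Let $R$ and $D$ be the counts for $w$, and let $t_*$ be the least nonzero magnitude $t$ with
\begin{equation}\label{eq:flipped}
D(t)\le q\{R(t)+1+c\}.
\end{equation}
Suppose $w_j<0$. At every $t\le|w_j|$ the counts for $w^j$ are $R(t)+1$ and $D(t)-1$, so rule \eqref{eq:rule} for $w^j$ is exactly \eqref{eq:flipped}. Hence $j\in S(w^j)$ if and only if $t_*\le|w_j|$. In that case the threshold for $w^j$ is $t_*$, and $|S(w^j)|=R(t_*)+1$. If $t_*=\infty$, the sum is zero. Otherwise there are $D(t_*)$ such indices $j$, and the sum equals $D(t_*)/\{R(t_*)+1+c\}\le q$.
\end{proof}

\subsection*{B.2: Proof of Theorem~\ref{thm:main}}

\begin{proof}
Condition on $\cG$, which fixes $N$. Index the nonzero statistics by their positions in the list, and replace their magnitudes by ranks, preserving order and ties. This does not change $L$, and only the null signs remain random. Let $\Omega_k$ be the set of the $\binom Nk$ possible vectors with exactly $k$ positive nulls. Given also $N_+=k$, the observed vector is uniform on $\Omega_k$ by Assumption~\ref{as:wd}(i).

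Let $k\ge1$. Choosing $v\in\Omega_k$ and a positive null $j$ of $v$ is the same as choosing $w\in\Omega_{k-1}$ and a negative null $j$ of $w$, through $v=w^j$. By Lemma~\ref{lem:flip},
\[
\sum_{v\in\Omega_k}L(v)
=\sum_{w\in\Omega_{k-1}}\ \sum_{j\text{ null}:\,w_j<0}\ell_j(w^j)
\le q\binom N{k-1}
=\frac{qk}{1+N-k}\binom Nk .
\]
Since $L=0$ when $k=0$, and $L\le1$ always, we obtain
\[
\E[L(\W)\mid\cG,N_+]\le\min\left\{1,\frac{qN_+}{1+N_-}\right\}.
\]
Taking expectations proves \eqref{eq:finite}.

By Lemma~\ref{lem:sym}, each null sign has mean zero. Assumption~\ref{as:wd}(ii) thus says that $\delta=(N_+-N_-)/(1+N)$ tends to $0$ in probability. Consequently
\[
\frac{N_+}{1+N_-}\le\frac{1+2N_+}{1+2N_-}=\frac{1+\delta}{1-\delta}\longrightarrow1
\quad\text{in probability},
\]
and bounded convergence in \eqref{eq:finite} gives $\limsup_{p\to\infty}\mathrm{Err}\le q$.
\end{proof}

\subsection*{B.3: Proof of Proposition~\ref{prop:odds}}

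\begin{proof}
For $j\in\cH$, the law of $\W$ is at most $\Gamma$ times the law of $\W^j$. This follows from $\T^a\indep\T^b$ and the OSFF property, using the hypothesis if $j\in\cH_a$ and $\T^b\eqd\T^b_{\mathrm{swap}(j)}$ if $j\in\cH_b$. By Lemma~\ref{lem:flip},
\[
\mathrm{Err}=\sum_{j\in\cH}\E\,\ell_j(\W)
\le\Gamma\,\E\sum_{j\in\cH:\,W_j<0}\ell_j(\W^j)\le\Gamma q.\qedhere
\]
\end{proof}

\section*{Web Appendix C: Examples for the assumptions}

These examples play no part in the proof. They show that the two conditions we made explicit cannot be removed from the theorem.

Both use the following model, with no confounders. Partition $[p]$ into blocks and write $g(j)$ for the block containing $j$. Let $X$ and the $U_g$ be uniform on $\{\pm1\}$, and let the $\xi_j$ and $\xi_j'$ be standard exponential, all independent. For constants $\beta_j>0$, set
\[
M_j=U_{g(j)}\xi_j,\qquad \tilde M_j^b=U_{g(j)}\xi_j',\qquad Y=\sum_{j=1}^p\beta_jM_j .
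\]
Then $\tilde\M^b$ is a valid knockoff, and $\cH=[p]$ because $X\indep\M$.

For path-b, use absolute least squares coefficients from at least $2p+1$ subjects. The design has full column rank almost surely, so $Z_j^b=\beta_j$ and $\tilde Z_j^b=0$. For path-a, use an odd number of subjects and the score $Z_j^a=\one\{\sum_iX_i\sgn M_{ij}>0\}$, with the same formula for the knockoff. The $Z_j^a$ are fair bits, equal within blocks and independent across blocks.

\begin{example}[Assumption~\ref{as:wd}(i) cannot be dropped]\label{ex:exch}
We use a block of aligned signs, a failure mechanism studied by \citet{zhang2026}. Take $q=0.2$, one block $\{1,\dots,5\}$ with $\beta_j=2$, and singleton blocks with $\beta_j=1$ elsewhere. Since $M_j$ is symmetric, $\tilde M_j^a=-M_j$ is a valid knockoff. The product OSFF gives $W_j=\beta_j(2Z_j^a-1)$. The sum of the signs has variance $p+20$, so Assumption~\ref{as:wd}(ii) holds. With probability $1/2$, however, $W_1=\dots=W_5=2$. Then $t=2$ passes both filters, and at least five nulls are selected. For every $p\ge5$ we get $\mathrm{FDR}\ge1/2$ and $\mathrm{mFDR}\ge1/4$, both above $q$.
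\end{example}

\begin{example}[Pairwise symmetry does not allow every OSFF]\label{ex:osff}
Let the blocks be pairs $\{j,j'\}$, let every $\beta_j=1$, and let each $\tilde M_j^a$ be a fresh independent copy of $M_j$. The formula
\[
W_j=\Bigl(\one\bigl\{Z_j^a\in\{Z_{j'}^a,\tilde Z_{j'}^a\}\bigr\}
-\one\bigl\{\tilde Z_j^a\in\{Z_{j'}^a,\tilde Z_{j'}^a\}\bigr\}\Bigr)(Z_j^b-\tilde Z_j^b)
\]
defines an OSFF. Its first indicator always equals $1$, so $W_j$ is $1$ with probability $1/4$ and $0$ otherwise. All signs in the list are positive, different blocks are independent, and $N/p\to1/4$ in probability. Both parts of Assumption~\ref{as:wd} therefore hold. Once $N\ge1/q$, both filters select all $N$ positive nulls, so the FDR and the mFDR tend to $1$.
\end{example}

\end{document}
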